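# How many treated units can controls replace? Sample size frontiers for intervention targets in dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A treatment acts directly on a few nodes of a Directed Acyclic Graph (DAG), and its effect spreads to many others. We determine how many treated and control units are needed to find the direct targets among $q$ Gaussian responses. The two DAGs may be dense and unfaithful, and need not share an ordering. When covariates modify the effects on different targets in linearly independent ways, the targets are identified in closed form. If no non-target lies on a directed path between targets, and the number of covariates is fixed, the conditions
$$n_{\min}\gtrsim\log q,\qquad n_{\min}\,n_{\max}^{k}\gtrsim q^{k}$$
on the two group sizes are necessary and sufficient. The integer $k$ is an explicit function of the condition number, and a polynomial-time estimator attains the frontier. Paths between targets change the answer. The exponent then grows linearly with the number of targets while $n_{\min}\ll\sqrt q$. With logarithmically many targets, the smaller group needs $q^{1/2+o(1)}$ units even when the other group is unlimited.

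**MSC2020 subject classifications:** Primary 62H22; secondary 62C20, 62D20.

**Keywords and phrases:** Directed acyclic graphs, information percolation, minimax risk, unbalanced groups, unknown interventions.

## 1. Introduction

A drug can move the level of most proteins in a pathway while acting directly on very few. Telling the direct targets from the downstream responses is a main reason for modelling such data by a network. The available groups are often very unequal, since treated patients are scarce and controls are abundant. It is then important to know how far controls can substitute for treated units.

Unknown targets can be learned together with the graph [4, 15], or from differences between the two groups. Wang et al. [19] estimate the difference of two DAGs with a common ordering, and name different orderings and unequal amounts of data as open directions. Ghoshal et al. [6] and Varici et al. [17] rely on sparse differences of precision matrices. Variation over several environments is exploited in [13, 20]. For mean shifts, Li et al. [9] show that a single root cause is identifiable without the ordering, and Schkoda and Janzing [14] shortlist root causes by applying the precision matrix to the shift. Several root causes are not identifiable in general, although they become so under a non-absorption condition [5]. A trade-off between observational and interventional sample sizes is known for orienting one edge between two discrete variables [2].

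Our starting point is the potential outcome model of Peluso and Mira [11], which allows observed confounders, unbalanced groups and two unrelated DAGs. Their theory holds in fixed dimension, and it declares a node a target when its Average Treatment Effect (ATE) is non-zero. This criterion also selects descendants of the nodes on which the treatment acts. To our knowledge, the group sizes needed to isolate the direct targets in a large dense network have not been determined.

We answer this question in their model. We first show that the dependence of the effect on the covariates identifies the direct targets. We then find the exact exchange rate between the two groups when no non-target mediates between targets. Finally, we prove that mediation creates a barrier which no number of controls removes. The estimator builds on the idea of Kong and Valiant [8] of replacing an inverse covariance by a polynomial that can be estimated without bias. The lower bounds use information percolation [1, 12].

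Section 2 gives the model, Section 3 the results, and Section 4 two illustrations. Section 5 lists what remains open. All proofs are in the Supplementary Material below.

## 2. Model development

### 2.1. Potential outcomes and direct targets

Group $g\in\{0,1\}$ has $n_g$ independent units, whose covariates form an $n_g\times p$ matrix $X_g$. We condition on covariates and group labels, and assume that there are no other confounders. As in [11],
$$y(g)\mid x\sim N_q(B_g^\top x,\Sigma_g),\qquad \Omega_g=\Sigma_g^{-1}.$$
The structural equations are
$$A_g\,y(g)=\Gamma_gx+\epsilon,\qquad \epsilon\sim N_q(0,I).$$
Here $A_g$ has a positive diagonal, and the arrows $i\to j$ with $i\ne j$ and $(A_g)_{ji}\neq0$ form a DAG $\mathcal D_g$. Thus $\Omega_g=A_g^\top A_g$ and $\Gamma_g=A_gB_g^\top$.

**Definition 2.1 (Direct targets).** The target set $T$ consists of the nodes whose rows in $(A_0,\Gamma_0)$ and $(A_1,\Gamma_1)$ differ. It is *unmediated* if, in each DAG, no directed path from a target to a target passes through a non-target.

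The treatment may change the parents, coefficients and noise variance of each target. Unmediated sets include single targets, causally unrelated targets, and targets joined only by paths inside $T$.

Let $\Delta=(B_1-B_0)^\top$, so that $\Delta x$ is the conditional treatment effect, and let $t=|T|$. Non-targets keep their equations. Hence, for both values of $g$,
$$\text{the rows of }A_g\Delta\text{ outside }T\text{ vanish},\tag{1}$$
and $\operatorname{rank}\Delta\le t$. We assume throughout that
$$\operatorname{rank}\Delta=t.\tag{2}$$
For one target, (2) says only that the treatment has some effect on the mean. For $t\le p$, it holds for Lebesgue-almost every choice of the target rows of $\Gamma_1$.

### 2.2. Parameter classes and minimax risk

Fix $\kappa>1$ and $M\ge1$, and put
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\lambda_\pm=(1\pm\theta)^2 .$$
Then $\lambda_+/\lambda_-=\kappa$, and any positive interval with this ratio becomes $[\lambda_-,\lambda_+]$ after a change of units.

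We consider all models satisfying (2) in which the eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[\lambda_-,\lambda_+]$, and the non-zero singular values of $\Delta$ lie in $[1/M,M]$. The graphs, their orderings and $t$ are unknown.

Write $n_{\min}$ and $n_{\max}$ for the smaller and larger group size. We assume that $q\ge4$, that $p\le n_{\min}/2$, and that the eigenvalues of $X_g^\top X_g/n_g$ lie in $[1/M,M]$. The two designs are otherwise arbitrary, so covariate balance is not required. Define
$$\mathcal R=\inf_{\hat T}\sup\Pr(\hat T\ne T),$$
with the supremum over this class. Let $\mathcal R_u\le\mathcal R$ be the same risk over the models with unmediated $T$.

Positive constants $c,C$ depend only on $\kappa$ and $M$, and may change from line to line. Further dependence is shown by a subscript. The $j$th row of a matrix $Z$ is $Z_j$.

## 3. Theoretical properties: Identification, sample size frontier and mediation

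We begin by showing that the targets can be read from $\Delta$ and either precision matrix, without a search over graphs.

**Proposition 1 (Identification of targets and direct effects).** *Fix $g$, and let $W=\Omega_g\Delta$, $G=\Delta^\top W$ and $P=\Delta G^+W^\top$, where $G^+$ is the pseudoinverse. Under (2):*

*(a) $P_{jj}=1$ if $j\in T$, and $P_{jj}=0$ otherwise.*

*(b) $T$ is the unique largest set indexing a non-zero principal minor of $\Delta W^\top$. This minor is the product of the non-zero eigenvalues of $G$.*

*(c) If the non-targets are externally set to $y_{T^c}$, the mean of the targets in group $g$ is*
$$(B_g^\top x)_T-P_{TT}^{-1}P_{TT^c}\{y_{T^c}-(B_g^\top x)_{T^c}\}.$$

*Proof.* See Section S1. □

The matrix $P$ is the generalized least squares projection on the span of the treatment effects, so the targets are the nodes of leverage one. The triangular identity behind (a) is familiar from the relative gain array of control theory [3]. Taking the difference of (c) between groups identifies the controlled direct effect on the targets. Part (a) depends on $\Omega_g$, which cannot be estimated well when $n_{\max}\ll q$. The next result shows how little of it is needed.

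**Theorem 1 (Exact frontier for unmediated targets).** *Let $k$ be the smallest non-negative integer such that*
$$2\theta^{k+2}<1-\theta^2.\tag{3}$$

*(a) An estimator that uses only the data, $\kappa$ and $M$, and runs in polynomial time, attains*
$$\mathcal R_u\le q\,e^{p-cn_{\min}}+\frac{Cp^2}{n_{\min}}\Big(1+\frac q{n_{\max}}\Big)^k .$$

*(b) We have $\mathcal R_u\ge1-Cn_{\min}/\log q$. If $k\ge1$, then also*
$$\mathcal R_u\ge\frac12-C\Big(\frac{n_{\min}\,n_{\max}^k}{q^k}\Big)^{1/2}.$$

*Proof.* See Sections S2 and S4. □

For fixed $p$, the risk is therefore small when both $n_{\min}/\log q$ and $n_{\min}n_{\max}^k/q^k$ are large, and at least $1/4$ when either is small. This holds for every $\kappa$, including the values at which $k$ jumps. Doubling the larger group divides the order of the required smaller group by $2^k$, until the floor $\log q$ is reached. The exponent does not depend on the number of targets.

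The theorem also gives the cost of one-to-one matching, which is the design used in [11]. Matching replaces $n_{\max}$ by $n_{\min}$. Suppose that $k\ge1$ and that $q$ controls are available. Then order $\log q$ treated units suffice before matching, while every procedure needs order $q^{k/(k+1)}$ after it.

Mediation does not affect Proposition 1, but it does affect the sample sizes.

**Theorem 2 (The cost of mediation).** *(a) There are absolute constants $\kappa_0$ and $M_0$ such that, if $\kappa\ge\kappa_0$ and $M\ge M_0$, then for every $n_{\max}$*
$$\mathcal R\ge\frac12-C\Big(\frac{n_{\min}\log q}{\sqrt q}+\frac{\sqrt{n_{\min}}}{2^{p}}\Big).\tag{4}$$
*If moreover $p\ge6$ and $K=\lfloor p/3\rfloor-1$, then*
$$\mathcal R\ge\frac12-C_p\Big\{\frac{n_{\min}}{\sqrt q}+\Big(\frac{n_{\min}\,n_{\max}^K}{q^K}\Big)^{1/2}\Big\}.\tag{5}$$

*(b) For all $\kappa$ and $M$, there is an integer $K'\le Cp$ such that*
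$$\mathcal R\le q\,e^{p-cn_{\min}}+\frac{C_p}{n_{\min}}\Big(1+\frac q{n_{\max}}\Big)^{K'}.\tag{6}$$
*If $n_{\max}\ge4q$, then*
$$\mathcal R\le q\,e^{p-cn_{\min}}+C\min\Big\{\frac{e^{Cp}}{n_{\min}},\ \frac{p^2}{n_{\min}}+\frac{p^2q}{n_{\min}^2}\Big\}.\tag{7}$$

*Proof.* See Sections S5 and S6. □

Recall that $p$ is the largest possible number of targets. By (5) and (6), the exchange exponent is of order $p$ as long as $n_{\min}\ll\sqrt q$. By (4) and (7), with unlimited controls the required treated sample grows exponentially in $p$ until it reaches about $\sqrt q$.

For example, take $p=\lceil\log q\rceil$ and $n_{\max}\ge4q$. Unmediated targets can be found from order $\log^2q$ treated units. Arbitrary targets need between order $\sqrt q/\log q$ and order $\sqrt q\log q$.

## 4. Numerical examples

Consider the chain $1\to2\to3\to4$ with unit coefficients and noise variances. Let the treatment add $x_1$ to the first equation and $x_2$ to the third. Then
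$$\Delta^\top=\begin{pmatrix}1&1&1&1\\0&0&1&1\end{pmatrix},\qquad W^\top=\begin{pmatrix}1&0&0&0\\0&-1&1&0\end{pmatrix},\qquad G=I.$$
If the covariates have positive means, all four ATEs are non-zero. Intersecting the row supports of $\Delta$ and $W$ still retains the mediator 2. The diagonal of $P$ is $(1,0,1,0)$, which gives the targets.

Solving (3) gives the first regimes of Theorem 1 for fixed $p$. The thresholds are rounded, and $n_{\min}\gtrsim\log q$ is needed in every row.

| Condition number | $k$ | Frontier | Size of equal groups |
|---|---|---|---|
| $\kappa<13.93$ | 0 | no further condition | $\log q$ |
| $13.93\le\kappa<23.39$ | 1 | $n_{\min}n_{\max}\asymp q$ | $q^{1/2}$ |
| $23.39\le\kappa<33.97$ | 2 | $n_{\min}n_{\max}^2\asymp q^2$ | $q^{2/3}$ |
| $33.97\le\kappa<45.55$ | 3 | $n_{\min}n_{\max}^3\asymp q^3$ | $q^{3/4}$ |

The change from logarithmic to polynomial sample size occurs exactly at $\kappa=7+4\sqrt3$. As $\kappa\to\infty$, we have $k\sim\frac14\sqrt\kappa\log\kappa$.

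## 5. Conclusions and further developments

Effect heterogeneity identifies the direct targets without sparsity, faithfulness or a common ordering. For unmediated targets, controls replace treated units at an exactly determined rate. For many mediated targets, this substitution stops near $\sqrt q$ treated units.

Theorem 2 is less precise than Theorem 1. It determines the exponent only up to a constant factor, leaves logarithmic factors around $\sqrt q$, and does not give the smallest $\kappa_0$. Condition (2) excludes treatments that change only covariances. Adaptation to unknown $\kappa$ and the presence of latent confounders are not addressed.

## Supplementary Material

### S1. Proof of Proposition 1

Write $A=A_g$, and number the nodes so that $A$ is lower triangular. Let $E$ be the $q\times t$ matrix of coordinate vectors of $T$. By (1) and (2), $A\Delta=E\Theta$ for a $t\times p$ matrix $\Theta$ of rank $t$. Therefore
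$$\Delta=A^{-1}E\Theta,\quad W=A^\top E\Theta,\quad G=\Theta^\top\Theta,\quad P=A^{-1}EE^\top A.\tag{8}$$
Diagonals multiply in a product of lower triangular matrices, which gives (a).

The matrix $\Delta W^\top$ has rank $t$. Its principal minor on a set $J$ of size $t$ is
$$\det\{(A^{-1})_{JT}\}\,\det(\Theta\Theta^\top)\,\det(A_{TJ}).$$
If $J\ne T$, the first factor can be non-zero only when $\sum_{j\in J}j>\sum_{j\in T}j$, and the last only under the reverse inequality. If $J=T$, these two factors have product one. This proves (b).

Finally, (8) gives $P_{TT}^{-1}P_{TT^c}=A_{TT}^{-1}A_{TT^c}$. Solving the rows $T$ of $A(y-B_g^\top x)=\epsilon$ gives (c). □

### S2. Proof of Theorem 1(a)

From now on, $A,\Sigma,\Omega,W,G$ refer to the larger group. Put $\rho=2\theta^{k+2}/(1-\theta^2)<1$. The following inequality uses polynomials of Bernstein–Szegő type [16]. The difference of one between their degrees is what makes the frontier exact.

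**Lemma 1.** *There are polynomials $f$ and $h$, of degrees $k+1$ and $k$ and depending only on $\theta$, with the following property. If $v=u+d$, $u^\top d=0$ and $d^\top\Omega v=0$, then*
$$\|u\|\,\|\Omega v-f(\Sigma)u-h(\Sigma)d\|\le\rho\,v^\top\Omega v.$$

*Proof.* Let $b=1+\theta^2$. Write $\lambda\in[\lambda_-,\lambda_+]$ as $\lambda=|1-\theta z|^2=b-2\theta\cos\phi$, where $z=e^{\mathrm i\phi}$. Define
$$R(\lambda)=\frac\rho b\{\cos(k+2)\phi-\theta^2\cos k\phi\},\qquad R_1(\lambda)=\frac\rho\theta\{\cos(k+1)\phi-\theta\cos k\phi\}.$$
These are polynomials in $\lambda$ of degrees $k+2$ and $k+1$. At $\lambda=0$, the polynomial $\cos j\phi$ takes the value $(\theta^j+\theta^{-j})/2$, so $R(0)=R_1(0)=1$. Define $f$ and $h$ by $R=1-\lambda f$ and $R_1=1-\lambda h$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i=|1-\theta z_i|^2$. Put $\zeta_i=(1+\theta z_i)u_i+(b/\theta)z_id_i$. Direct expansion gives
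$$R(\lambda_i)u_i+R_1(\lambda_i)d_i=\frac\rho b\operatorname{Re}\{z_i^{-k-2}(1-\theta z_i)\zeta_i\},$$
$$\frac{|\zeta_i|^2}{\lambda_i}=\frac{v_i(2bu_i+b^2\theta^{-2}d_i)}{\lambda_i}-u_i^2-b\theta^{-2}u_id_i.$$
By the first identity, the $i$th coordinate of $\Omega v-f(\Sigma)u-h(\Sigma)d$ has square at most $(\rho/b)^2|\zeta_i|^2/\lambda_i$. By the second identity and the two orthogonality conditions,
$$\sum_i|\zeta_i|^2/\lambda_i=2b\,v^\top\Omega v-\|u\|^2.$$
The result follows from $\|u\|^2(2b\,v^\top\Omega v-\|u\|^2)\le(b\,v^\top\Omega v)^2$. □

*A population test.* Let $S\supseteq T$, and let $\Delta^S$ equal $\Delta$ on the rows in $S$ and zero elsewhere. For $j\in S$ define
$$\tilde W=(f-h)(\Sigma)\Delta^S+h(\Sigma)\Delta,\qquad N_j=\operatorname{sym}\Big(2\Delta_j^\top\tilde W_j-\sum_{i\in S}\Delta_i^\top\tilde W_i\Big),\tag{9}$$
where $\operatorname{sym}Z=(Z+Z^\top)/2$.

By (8), a non-target with $\Delta_i\ne0$ is a descendant of a target, and one with $W_i\ne0$ is a parent of a target. Since $T$ is unmediated, no non-target has both properties. So every $v=\Delta\xi$ satisfies $v_i(\Omega v)_i=0$ for $i\notin T$.

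Lemma 1 thus applies when $u$ is the part of $v$ supported on $S$. Now $\xi^\top N_j\xi$ is the inner product of $\tilde W\xi$ with a vector obtained from $u$ by sign changes. Hence
$$\big|\xi^\top N_j\xi-\{2v_j(\Omega v)_j-v^\top\Omega v\}\big|\le\rho\,v^\top\Omega v.$$
If $j\notin T$, this shows that $N_j\preceq0$. If $j\in T$, then by (8) we can choose $\xi$ with $v=A^{-1}e_j$ and $\|\xi\|^2\le M^2\|v\|^2\le4M^2$. For this choice, $v_j(\Omega v)_j=v^\top\Omega v=1$. We obtain
$$\lambda_{\max}(N_j)\le0\quad(j\notin T),\qquad \lambda_{\max}(N_j)\ge\frac{1-\rho}{4M^2}\quad(j\in T).\tag{10}$$

*Screening.* Let $\hat\Delta$ be the least squares estimator of $\Delta$. It is Gaussian and unbiased, and its vectorization has covariance at most $CI/n_{\min}$.

Put $c_0=1/(M\sqrt\kappa)$. Since $\|G^+W^\top\|\le1/c_0$, Proposition 1(a) gives $\|\Delta_j\|\ge c_0$ on $T$. Define
$$\hat S=\{j:\|\hat\Delta_j\|\ge2c_0/3\},\qquad S^*=\{j:\|\Delta_j\|\ge c_0/3\}.$$
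Then $|S^*|\le Cp$, because $\|\Delta\|_F^2\le pM^2$. A chi-square tail bound and a union bound give
$$\Pr(T\subseteq\hat S\subseteq S^*)\ge1-qe^{p-cn_{\min}}.\tag{11}$$

*Estimating powers.* An orthogonal transformation of the residuals of the larger group gives $n_{\max}-p$ independent $N(0,\Sigma)$ vectors, independent of $\hat\Delta$. For an integer $m\ge0$, split them into $m+1$ equal batches, discarding any remainder. Let $V_1,\dots,V_{m+1}$ be the batch second-moment matrices. Put $\hat\Sigma^{(l)}=V_1\cdots V_l$ and $\hat\Sigma^{(0)}=I$. If the batches are empty, the risk bounds to be proved are trivial.

**Lemma 2.** *Every entry of $\hat\Sigma^{(l)}-\Sigma^l$ for $l\le m+1$, and of $\hat\Sigma^{(l)}\hat\Delta-\Sigma^l\Delta$ for $l\le m$, has second moment at most $C_m\omega^m/n_{\min}$, where $\omega=1+q/n_{\max}$.*

*Proof.* For batch size $N$ and a fixed vector $v$,
$$\operatorname{Cov}(V_lv)=\{(v^\top\Sigma v)\Sigma+\Sigma vv^\top\Sigma\}/N\preceq C\|v\|^2I/N.$$
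Let $v^{(l)}=V_l\cdots V_1e_j$. Conditioning on $v^{(l-1)}$ and using induction, we get for $l\ge1$
$$\mathbb Ev^{(l)}=\Sigma^le_j,\qquad \mathbb E\|v^{(l)}\|^2\le C_m\omega^l,\qquad \operatorname{Cov}(v^{(l)})\preceq C_m\omega^{l-1}I/n_{\max}.$$
The last bound controls inner products with a fixed vector of bounded norm. Replacing a column of $\Delta$ by its independent estimate adds variance at most $C\,\mathbb E\|v^{(l)}\|^2/n_{\min}$. □

*The estimator.* Take $m=k$ and $S=\hat S$. Obtain $\hat N_j$ from (9) by substituting $\hat\Delta$ for $\Delta$ and $\hat\Sigma^{(l)}$ for $\Sigma^l$. Return
$$\hat T=\{j\in\hat S:\lambda_{\max}(\hat N_j)>(1-\rho)/(8M^2)\}.$$

On the event (11), formula (9) involves only submatrices of $(\Sigma^l)_{S^*S^*}$ with $l\le k+1$, and of the rows $S^*$ of $\Sigma^l\Delta$ with $l\le k$. These matrices have bounded operator norms and at most $Cp^2$ entries. If their total Frobenius estimation error is $\eta\le1$, then $\|\hat N_j-N_j\|\le C\eta$ for all $j\in\hat S$.

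By (10), $\hat T=T$ whenever $\eta\le c$. Lemma 2 and Markov's inequality give $\Pr(\eta>c)\le Cp^2\omega^k/n_{\min}$. □

### S3. Tools for the lower bounds

In all constructions $\Sigma_0=\Sigma_1=\Sigma$, the larger group has mean zero, and unused columns of $\Delta$ are zero. The first lemma turns a pattern of zeros into a causal model.

**Lemma 3.** *Let $\xi_1,\dots,\xi_t$ be a basis of the row space of $\Delta$, and let $W=\Omega\Delta$. Suppose that distinct nodes $\tau_1,\dots,\tau_t$ satisfy*
$$\Delta_{\tau_l}\in\operatorname{span}(\xi_1,\dots,\xi_l),\qquad W_{\tau_l}\in\operatorname{span}(\xi_l,\dots,\xi_t).$$
*Suppose also that every other node $i$ has a cut, meaning an $l\in\{0,\dots,t\}$ with*
$$\Delta_i\in\operatorname{span}(\xi_1,\dots,\xi_l),\qquad W_i\in\operatorname{span}(\xi_{l+1},\dots,\xi_t).$$
*Then $(\Sigma,\Delta)$ arises from a model with target set $\{\tau_1,\dots,\tau_t\}$.*

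*Proof.* Order the $\tau_l$ by their index, and place each node with cut $l$ after $\tau_l$ and before $\tau_{l+1}$. Write $\Omega=A^\top A$, with $A$ lower triangular in this order, and write $\Delta=\sum_l\delta_l\xi_l$.

The column $\delta_l$ vanishes before $\tau_l$, and so does $A\delta_l$. The column $\Omega\delta_l$ vanishes after $\tau_l$, and so does $A^{-\top}\Omega\delta_l=A\delta_l$. Hence $A\delta_l$ is a non-zero multiple of $e_{\tau_l}$. Take $A_0=A_1=A$ and $\Gamma_g=AB_g^\top$. □

We use two operations on a Gaussian vector.

- To *spread* a coordinate $y_i$ along a unit vector $v\in\mathbb R^D$, with background variance $\lambda$, is to replace it by the block $vy_i+N(0,\lambda(I-vv^\top))$, with independent noise. The rows $\Delta_i$ and $W_i$ become $v\Delta_i$ and $vW_i$. The only new covariance eigenvalue is $\lambda$.
- To *mix* two coordinates is to replace them by their sum and difference, each divided by $\sqrt2$. This acts in the same way on $\Delta$ and $W$, and preserves the spectrum. Two blocks are mixed coordinate by coordinate.

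We also use the following case of Polyanskiy and Wu [12, Theorem 2]. Put independent uniform signs on the vertices of a finite graph. On each edge $e$, observe $\mu_e$ times the product of its two signs, plus independent $N(0,1)$ noise. Then the mutual information between the signs of two vertices, given the observations, is at most $\log2$ times the probability that they are connected when edges are kept independently with probabilities $\min(1,\mu_e^2)$.

The theorem in [12] uses the contraction coefficient of each channel as its edge probability. For output densities $\varphi_\pm$, this coefficient is
$$\sup_{0<\beta<1}\beta(1-\beta)\int\frac{(\varphi_+-\varphi_-)^2}{\beta\varphi_++(1-\beta)\varphi_-}$$
[12, Appendix A]. By Cauchy–Schwarz it is at most $\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le\mu_e^2$, which gives the stated form.

**Lemma 4.** *Let $s$ and $\sigma_{lj}$, for $1\le l\le K$ and $j\le D$, be uniform signs. For $i\le n$, let $F_{i1},\dots,F_{iK}$ be centred Gaussians of bounded variance, and let $F_{i0}=m_i$ be deterministic. One observes $sF_{iK}$ and*
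$$y_{ilj}=(c_lF_{i,l-1}+c_l'F_{il})\,\sigma_{lj}/\sqrt D+N(0,1),$$
*with bounded coefficients $c_l,c_l'$. All signs, factors and noises are independent. Then every estimator of $s$ errs with probability at least*
$$\tfrac12-C\|m\|\min\{1,(Cn/D)^{K/2}\},$$
*where $C$ depends only on the bounds on the variances and coefficients.*

*Proof.* We may give the observer more information. Reveal every $|F_{il}|$, and show the two summands of $y_{ilj}$ separately, each with half of the noise variance.

The result is a sign model as above. Its vertices are a root of known sign, the sites $\sigma_{lj}$, the signs of the factors $F_{il}$ for $l\ge1$, and $s$. There are three kinds of edges:

- The root is joined to each site of layer 1, with $\mu^2\le C\|m\|^2/D$ after reduction to a sufficient statistic.
- The factor $F_{il}$ is joined to the sites of layer $l$ and, if $l<K$, of layer $l+1$, with $\mu^2\le CF_{il}^2/D$.
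- Each $F_{iK}$ is joined to $s$ by a noiseless edge, which is always kept.

If the root sign is also randomized, the observations alone are independent of $s$, by a global sign flip. So the percolation bound controls the information $\mathcal I$ about $s$ in the experiment with known root sign.

The expected number of kept edges at the root is at most $C\|m\|^2$. A self-avoiding path from the root to $s$ alternates between sites and factors, and visits some number $r\ge K$ of factors. Each site has at most $2n$ neighbouring factors, and each factor has at most $2D$ neighbouring sites. Distinct factors are independent with bounded fourth moments. Hence the expected number of kept paths with $r$ factors is at most $C\|m\|^2(Cn/D)^r$.

When $Cn/D\le1/2$, sum over $r\ge K$. Otherwise, use the bound at the root. After enlarging $C$, we obtain $\mathcal I\le C\|m\|^2\min\{1,(Cn/D)^K\}$. By Pinsker's inequality, the error probability is at least $1/2-\sqrt{\mathcal I/2}$. □

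### S4. Proof of Theorem 1(b)

Take $\Sigma=I$ and $\Delta=e_je_1^\top$, with $j$ uniform among the nodes. Each law has Kullback–Leibler divergence at most $Cn_{\min}$ from the law with $\Delta=0$. Fano's inequality gives the first bound.

Now let $k\ge1$, so that $2\theta^{k+1}\ge1-\theta^2$. Decreasing $\theta$ shrinks the class, so we may assume equality. Put
$$r=\sqrt{1-\theta^2},\qquad w=1/(\theta r).$$
We start from two independent Gaussian vectors.

The first has covariance and effect
$$J_0=\begin{pmatrix}1+3\theta^2&2\theta r\\2\theta r&r^2\end{pmatrix},\qquad\delta_0=\begin{pmatrix}(1+\theta^2)w\\1\end{pmatrix}.$$
The eigenvalues of $J_0$ are $\lambda_\pm$, and $J_0^{-1}\delta_0=(w,-r^{-2})^\top$.

The second has dimension $k+1$ and effect $e_1$. Its covariance is tridiagonal, in the spirit of worst-case examples for gradient methods [10]:
$$J=\lambda_-I+\theta\sum_{l=1}^kf_lf_l^\top,$$
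$$f_l=\alpha_le_l-e_{l+1}\quad(l<k),\qquad f_k=\alpha_k\sqrt{1+\theta}\,e_k-\sqrt{2(1-\theta)}\,e_{k+1},$$
where $\alpha_1=\sqrt2$ and all other $\alpha_l$ equal one.

Gaussian elimination of $4I-(f_l^\top f_{l'})_{l,l'}$ gives the pivots $1,\dots,1,0$. Thus $\|\sum_lf_lf_l^\top\|\le4$, and the spectrum of $J$ lies in $[\lambda_-,\lambda_+]$. Eliminating the coordinates of $J$ from last to first gives the pivots $r^2,1,\dots,1,r^2$. Its superdiagonal entries are negative, and their absolute values have product $2\theta^kr$. Consequently
$$(J^{-1}e_1)_1=r^{-2},\qquad(J^{-1}e_1)_{k+1}=2\theta^kr/r^4=w.$$

Let $D=\lfloor(q-2)/(k+1)\rfloor$. The bound is trivial if $D=0$. Draw uniform signs $s$ and $\sigma_l\in\{\pm1\}^D$ for $l\le k$, and perform three steps, with background variance $\lambda_-$.

1. Spread the second coordinate of the first vector along $\mathbf 1/\sqrt D$. For $l\le k$, spread coordinate $l$ of the second vector along $\sigma_l/\sqrt D$.
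2. Mix the blocks along $\mathbf 1$ and $\sigma_1$.
3. Multiply the last coordinate of the second vector by $s$, and mix it with the first coordinate of the first vector.

Fill up to $q$ nodes with independent unaffected coordinates. Call the resulting effect vector $\delta$.

At the nodes produced in step 2,
$$\delta_i=\frac{1\pm\sigma_{1j}}{\sqrt{2D}},\qquad(\Omega\delta)_i=\frac{-1\pm\sigma_{1j}}{r^2\sqrt{2D}},$$
so one of the two is zero. On all other blocks $\delta_i=0$. At the two nodes of step 3, $\delta_i\ne0$ and $(\Omega\delta)_i=w(1\pm s)/\sqrt2$.

By Lemma 3, $\Delta=\delta e_1^\top/\|\delta\|$ therefore defines a model in the class with a single target, and this target determines $s$.

Undo the two mixings, which are known transformations. The data from the first vector are independent of everything else, and their law does not involve the signs. Represent each term $\theta f_lf_l^\top$ of $J$ by a Gaussian factor $F_{il}$. After rescaling, the data from the second vector can then be generated from the observations of Lemma 4, with $K=k$, $n\le2n_{\max}$ and $\|m\|^2\le Cn_{\min}$. Since $D\ge cq$, the second bound follows. □

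### S5. Proof of Theorem 2(a)

The construction has a chain of targets that halves, at each step, the visible difference between two hypotheses. The remaining difference is then hidden by Lemma 4.

*Parameters.* Fix $K\ge1$ and $L$ with $3K+2\le L\le p-1$. Let $z_0,\dots,z_L$ be coordinate row vectors of $\mathbb R^p$, and let $\gamma_j=2^{1-j}$. Define the $K\times K$ matrix
$$J=I+\sum_{l<K}(e_l+e_{l+1})(e_l+e_{l+1})^\top,$$
and denote the entries of $J^{-1}$ by $r_{ll'}$. The spectrum of $J$ lies in $[1,5]$, and $|r_{1K}|=1/\det J\ge5^{-K}$. Put
$$a=\gamma_L(1+r_{KK})/r_{1K},\qquad a'=r_{11}a-r_{1K}\gamma_L.$$
Then $|a|\le2^{2-L}5^K\le1$ and $|a'|\le2$.

*The base model.* Define matrices $U$ and $V$ by the following rows, where $\nu=\pm1$ and $1\le j<L$.

| Coordinate | Row of $U$ | Row of $V$ |
|---|---|---|
| $b_\nu$ | $3\nu z_0$ | $z_1+\nu z_0$ |
| $j$ | $z_j$ | $z_j-2z_{j+1}$ |
| $L$ | $z_L$ | $z_L$ |
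| $(j,\nu)$ | $(z_j-3\nu\gamma_jz_0)/4$ | $4z_{j+1}-z_j+\nu\gamma_jz_0$ |
| $*$ | $az_0$ | $-a'z_0$ |

Ignore the unused columns. Both matrices have operator norms bounded by an absolute constant. All off-diagonal terms of $Q=U^\top V$ cancel, and
$$Q=\operatorname{diag}\Big(6-\tfrac32\sum_{j<L}\gamma_j^2-aa',\ \tfrac12,\dots,\tfrac12,\ 1\Big)\succeq\tfrac12I.$$
As in a quasi-Newton update, let
$$\Omega_*=VQ^{-1}V^\top+I-U(U^\top U)^{-1}U^\top,$$
so that $\Omega_*U=V$. If $v=U\eta+v_\perp$ with $U^\top v_\perp=0$, then
$$v^\top\Omega_*v=\|Q^{1/2}\eta+Q^{-1/2}V^\top v_\perp\|^2+\|v_\perp\|^2.$$
This controls $\|v_\perp\|$, then $\|\eta\|$, and hence $\|v\|$. So the spectrum of $\Omega_*$ lies between positive absolute constants. The base model has precision $\Omega_*$ and effect $U$.

*Adding the unknown sign.* Let $s$ be a uniform sign, and let $\varepsilon_L$ be the centred value of coordinate $L$. Append coordinates $h_1,\dots,h_K$ whose centred values are $s\varepsilon_Le_K+N(0,J)$, with independent noise. Give $h_1$ the effect $az_0$, and give the others effect zero. The new precision has quadratic form
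$$y^\top\Omega_*y+(h-sy_Le_K)^\top J^{-1}(h-sy_Le_K),$$
and its spectrum still lies between positive absolute constants.

Use the basis $\xi_0=z_0$ and $\xi_j=z_j-s\gamma_jz_0$ for $1\le j\le L$. The rows of $W=\Omega\Delta$ in the base model remain those of $V$, except at $L$. By the choice of $a$ and $a'$,
$$W_L=(1+r_{KK})z_L-sar_{1K}z_0=(1+r_{KK})\xi_L,$$
$$W_{h_1}=r_{11}az_0-sr_{1K}z_L=a'\xi_0-sr_{1K}\xi_L.$$
Also $W_j=\xi_j-2\xi_{j+1}$ for $j<L$, and $W_{b_\nu}=\xi_1+(s+\nu)\xi_0$.

Thus $b_s,1,\dots,L$ satisfy the conditions on targets in Lemma 3, for the basis $\xi_0,\dots,\xi_L$. The nodes $b_{-s}$ and $h_2,\dots,h_K$ have cuts. It remains to treat $*$, $h_1$ and the coordinates $(j,\nu)$.

*Completing the causal model.* Take a multiple $D$ of five with $D\asymp q/L$, small enough for all blocks to fit. If there is none, the bounds are trivial. With background variance one, spread $*$ and each $(j,\nu)$ along $\mathbf 1/\sqrt D$. Spread each $h_l$ along $\sigma_l/\sqrt D$, for uniform sign vectors $\sigma_l$. Fill up to $q$ nodes with independent unaffected coordinates.

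Mix the blocks $*$ and $h_1$. Each resulting node has either $\Delta_i=0$, or $\Delta_i\propto\xi_0$ and $W_i\propto\xi_L$. In both cases it has a cut.

In block $(j,\nu)$, every pair of rows $\sqrt D\,(\Delta_i,W_i)$ equals $(\alpha+\beta,\ 4\xi_{j+1}-4\beta)$, where
$$(\alpha,\beta)=\begin{cases}\big(0,\ (\xi_j-2s\gamma_j\xi_0)/4\big),&\nu=s,\\ \big(s\gamma_j\xi_0,\ \xi_j/4\big),&\nu=-s.\end{cases}$$
Divide these blocks into sets of five nodes, and choose one node uniformly and independently in each set. Add to $\Delta$ a matrix $H$ with row $4\beta/\sqrt D$ at the chosen node and $-\beta/\sqrt D$ at the other four.

The rows of $H$ sum to zero within each block, so $\Omega H=H$. The pairs of rows therefore become
$$(\alpha+5\beta,\ 4\xi_{j+1})\qquad\text{or}\qquad(\alpha,\ 4\xi_{j+1}-5\beta).$$
Both have cuts.

The final $\Delta$ has rank $L+1$, and $\Delta^\top\Omega\Delta\succeq Q$ on the used columns. Its operator norm is bounded by an absolute constant, since $\sum_j\gamma_j^2\le4/3$. Lemma 3 gives a model with target set $\{b_s,1,\dots,L\}$. After multiplying $y$ by an absolute constant, this model belongs to the class for all $\kappa\ge\kappa_0$ and $M\ge M_0$.

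*Indistinguishability.* We first remove $H$ by the second moment method [7]. Condition on $s$ and the $\sigma_l$. Let $X$ be the design of the smaller group, and let $H'$ be an independent copy of $H$. The chi-square divergence of the mixture over $H$ from the law with $H=0$ satisfies
$$1+\chi^2=\mathbb E\exp\{\operatorname{tr}(H^\top H'X^\top X)\}.$$
The exponent is a sum of at most $LD$ independent centred terms, one for each set of five nodes. Each is bounded by $Cn_{\min}/D$. Hoeffding's lemma gives $1+\chi^2\le\exp(CLn_{\min}^2/D)$. So setting $H=0$ changes any error probability by at most $CLn_{\min}/\sqrt q$.

Now take $H=0$ and undo the mixing. The base coordinates have a known law, and can be generated from $\varepsilon_L$ and independent noise. The blocks $h_l$ have the form of Lemma 4, with $F_{iK}$ equal to $s\varepsilon_L$ for unit $i$, and with $\|m\|^2\le Ca^2n_{\min}$. Since the target set determines $s$,
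$$\mathcal R\ge\frac12-\frac{CLn_{\min}}{\sqrt q}-C|a|\sqrt{n_{\min}}\,\min\Big\{1,\Big(\frac{CLn_{\max}}q\Big)^{K/2}\Big\}.$$

For (4), take $K=1$ and $L=\min(p-1,\lceil\log_2q\rceil)$, so that $|a|\le C2^{-L}$. If $L<5$, then (4) is trivial. For (5), take $K=\lfloor p/3\rfloor-1$ and $L=p-1$. □

### S6. Proof of Theorem 2(b)

The screening bound (11) and Lemma 2 do not use the absence of mediation. We work on the event (11).

*The minor rule.* Given an estimate $\hat W$, choose a largest subset of $\hat S$, of size at most $p$, whose principal minor in $\hat\Delta\hat W^\top$ exceeds $\frac12(4M^2)^{-p}$ in absolute value. The empty minor is one.

By Proposition 1(b), the true minor at $T$ is at least $(4M^2)^{-p}$, and all other principal minors of size at least $t$ vanish. On matrices of bounded operator norm and size at most $p$, the determinant has Lipschitz constant $e^{Cp}$. So there is a constant $C_1$ such that the rule returns $T$ whenever the errors of $\hat\Delta$ and $\hat W$ on the rows $S^*$ are at most $e^{-C_1p}$ in operator norm.

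The polynomial $\frac14\sum_{l\le K'}(1-\lambda/4)^l$ approximates $1/\lambda$ on $[\lambda_-,\lambda_+]$ with error at most $(1-\lambda_-/4)^{K'+1}/\lambda_-$. Use it in place of $\Omega$, with the powers estimated as in Lemma 2. Some $K'\le Cp$ makes the bias of $\hat W$ smaller than $e^{-C_1p}/2$. Markov's inequality then gives (6).

Suppose now that $n_{\max}\ge4q$. Let $N=n_{\max}-p\ge2q$, and let $\hat\Omega$ be $N-q-1$ times the inverse of the residual cross-product matrix of the larger group. It is independent of $\hat\Delta$. By the inverse Wishart moment formulas [18], it is unbiased, and for fixed $u,v$
$$\operatorname{Var}(u^\top\hat\Omega v)=\frac{(N-q+1)(u^\top\Omega v)^2+(N-q-1)(u^\top\Omega u)(v^\top\Omega v)}{(N-q)(N-q-3)}\le\frac{C\|u\|^2\|v\|^2}{n_{\max}}.$$
The squared norm of each column of $\hat\Delta$ has second moment at most $C(1+q/n_{\min})^2$. Thus each entry of $\hat W=\hat\Omega\hat\Delta$ has mean squared error at most $C/n_{\min}$. The minor rule gives the first term of the minimum in (7).

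*The leverage rule.* For the second term, put
$$\hat G=\hat\Delta^\top\hat\Omega\hat\Delta-q\sum_g(X_g^\top X_g)^{-1}.$$
Its bias is $\sum_g\{\operatorname{tr}(\Omega\Sigma_g)-q\}(X_g^\top X_g)^{-1}$. The matrices $A_0$ and $A_1$ differ in at most $p$ rows, so $\Sigma_1-\Sigma_0$ has rank at most $2p$. Hence the bias is $O(p/n_{\min})$.

Each entry of $\hat G$ has variance at most $C(1/n_{\min}+q/n_{\min}^2)$. Indeed, the inverse Wishart bound controls its expected variance given $\hat\Delta$. Its conditional mean is a Gaussian quadratic form, whose linear and quadratic parts have variances $O(1/n_{\min})$ and $O(q/n_{\min}^2)$.

Let $\psi(\lambda)=\lambda/\max\{\lambda,(4M^2)^{-1}\}^2$. Then $\psi(G)=G^+$. As a Lipschitz scalar function, $\psi$ is also Lipschitz on symmetric matrices in Frobenius norm. Return
$$\hat T=\{j\in\hat S:\hat\Delta_j\psi(\hat G)\hat W_j^\top>1/2\}.$$
By Proposition 1(a), this is correct whenever the Frobenius errors of $\hat G$, and of $\hat\Delta$ and $\hat W$ on $S^*$, are below a constant. By Markov's inequality, this fails with probability at most
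$$Cp^2\Big(\frac1{n_{\min}}+\frac{q+p^2}{n_{\min}^2}\Big).$$
If $p^2\le n_{\min}$, the term $p^4/n_{\min}^2$ is absorbed by $p^2/n_{\min}$. Otherwise the second bound in (7) is trivial. □
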